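# The Approximate Rank of Polynomial Kernels on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Explicit feature maps replace a kernel machine by a linear model whose cost is set by the number of features. For a polynomial kernel of degree $p$ on unit vectors in $\mathbb R^d$, uniform error $\varepsilon$ is achieved by about $d^p$ monomials, or by about $d/\varepsilon^2$ random projections of them. We ask whether any other features, however nonlinear or expensive, can do better. We show that they essentially cannot. For every fixed polynomial of degree $p\ge2$, positive definite or not, the approximate rank of the kernel is $\min\{d^p,d/\varepsilon^2\}$ up to a power of $\log(1/\varepsilon)$, for all $d$ and all small $\varepsilon$.

The bound allows a different map for each argument of the kernel, so it constrains the span of the features. This freedom can matter. On a union of orthogonal spheres, two maps of dimension $O(m^2)$ reach an accuracy for which a single map needs dimension $\Omega(m^3)$. The same configuration gives an explicit point set on which the Johnson–Lindenstrauss lemma is optimal among all nonlinear embeddings.

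## 1 Introduction

Kernel machines become expensive as the number of examples grows. A standard remedy is to compute $D$ features $Z(x)$ and train a linear model on them, as in the Random Fourier Features of Rahimi and Recht [1]. Training time and storage are then governed by $D$.

For polynomial kernels, the search for small $D$ has produced Random Maclaurin features [2], Tensor Sketch [3] and CRAFT maps [4]. Pennington, Yu and Kumar [5] asked whether unit-norm data admits more compact maps, and proposed Spherical Random Fourier features. Recursive sketches [6] and Gegenbauer features [7] came later. These constructions all give upper bounds, and they leave a basic question open: *how compact can a feature map for a polynomial kernel on the sphere possibly be?*

The *approximate rank* $\operatorname{rank}_\varepsilon(K)$ of a kernel [8] is the least $D$ for which there are maps $Z,Z'$ into $\mathbb R^D$ with

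$$|\langle Z(x),Z'(y)\rangle-K(x,y)|\le\varepsilon\qquad\text{for all }x,y. \tag{1}$$

We write $\operatorname{rank}^{\rm sym}_\varepsilon(K)$ when $Z'=Z$ is required. The first quantity is the one relevant to linear models. It is the least number of features whose span approximates, uniformly within $\varepsilon$, every kernel machine $\sum_a\alpha_aK(\cdot,y_a)$ with $\sum_a|\alpha_a|\le1$.

Upper bounds on both quantities come from the Johnson–Lindenstrauss (JL) lemma [9]; see [8, 10]. The closest lower bound we know of is Alon's theorem on perturbed identity matrices [11]. Applied to $\langle x,y\rangle^p$ on vectors with inner products at most $\varepsilon^{1/p}$ in absolute value, it gives at best $d/\varepsilon^{2-2/p}$. For the quadratic kernel this leaves a gap between $d/\varepsilon$ and $d/\varepsilon^2$. Larsen and Nelson [12] and Alon and Klartag [13] proved the optimality of the JL lemma by counting configurations. Counting does not close our gap, because a point of the sphere is described by only $O(d\log(1/\varepsilon))$ bits.

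We show that the answer is $\min\{d^p,d/\varepsilon^2\}$, up to logarithms of $1/\varepsilon$. The result is stated in Section 3. In Section 3.1 we find a sharp obstruction to symmetric maps, and in Section 3.2 we show that asymmetric maps evade it. The general bound therefore needs a different argument, which is given in Section 4. Section 5 draws consequences for sketching, for other kernels and for the JL lemma. Two lemmas on tensors are proved in the Supplementary Material. We begin with the upper bound and some notation.

## 2 Background: random projections and Gaussian expansions

We write $|\cdot|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Throughout, $\ell=\log(1/\varepsilon)$. The positive constants $c,C,\varepsilon_0$ may depend on the polynomial under discussion, but never on $d$ or $\varepsilon$. A function $K(t)$ is identified with the kernel $K(\langle x,y\rangle)$ on $\mathcal S^{d-1}$.

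The following upper bound is standard.

**Proposition 1.** *If $K(t)=\sum_{k\le p}c_kt^k$ and $0<\varepsilon<1$, then $\operatorname{rank}_\varepsilon(K)\le C\min\{d^p,d/\varepsilon^2\}$. If all $c_k\ge0$, the same bound holds for $\operatorname{rank}^{\rm sym}_\varepsilon(K)$.*

*Proof.* It suffices to give symmetric maps for each $t^k$. The map $x^{\otimes k}$ is exact. For the second bound, take a $\frac12$-net $\mathcal N$ of the sphere with at most $5^d$ points. The JL lemma gives a linear map into $O(d/\varepsilon^2)$ dimensions that preserves inner products of $k$-fold tensor products of net points within $4^{-k}\varepsilon$. Since $\mathcal S^{d-1}\subset2\operatorname{conv}\mathcal N$, multilinearity extends this to the sphere with error $\varepsilon$. □

Our domains are compact and our kernels are continuous. By rounding the inputs to a fine net, at the price of doubling $\varepsilon$, we may assume in lower bounds that $Z$ and $Z'$ are Borel and take finitely many values.

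We also use Hermite expansions. A square-integrable vector-valued function $\Phi$ of a standard Gaussian vector $g$ has coefficient tensors $\Phi_n$ with $\sum_n|\Phi_n|^2=\mathbb E|\Phi|^2$ and $\Phi_1=\mathbb E\,\Phi(g)g^T$. If $g,h$ are standard and jointly Gaussian with $\mathbb E\,gh^T=T$, then

$$\mathbb E\langle\Phi(g),\Psi(h)\rangle=\sum_{n\ge0}\langle\Phi_nT^{\otimes n},\Psi_n\rangle. \tag{2}$$

Such a pair exists whenever $\|T\|\le1$. Averaging $\Phi(\rho g+\sqrt{1-\rho^2}\,\zeta)$ over an independent standard Gaussian $\zeta$ multiplies $\Phi_n$ by $\rho^n$.

## 3 Feature maps on the unit sphere

**Theorem 1.** *Let $K$ be a real polynomial of degree $p\ge2$. For all $d\ge2$ and $0<\varepsilon\le\varepsilon_0$,*

$$c\min\Big\{d^p,\ \frac{d}{\varepsilon^2\ell^{8p^2}}\Big\}\ \le\ \operatorname{rank}_\varepsilon(K)\ \le\ C\min\Big\{d^p,\ \frac d{\varepsilon^2}\Big\}. \tag{3}$$

*Moreover, $\operatorname{rank}_\varepsilon(K)\ge c\min\{d^2,\,d/(\varepsilon^2\ell^6)\}$.*

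Thus, up to logarithms, random projection is optimal down to $\varepsilon=d^{-(p-1)/2}$, and below that accuracy nothing improves on the list of all monomials. The theorem covers the kernels $(1-|x-y|^2/a^2)^p$ of [5].

We first reduce to the product kernel on $(\mathcal S^{m-1})^p$,

$$K_p(u,v)=\prod_{k=1}^p\langle u_k,v_k\rangle .$$

**Lemma 1.** *Let $K$ have leading coefficient $c_p$, and let $m=\lfloor d/p\rfloor\ge1$ and $\omega=|c_p|\,p!/p^p$. Then $\operatorname{rank}_{\varepsilon/\omega}(K_p)\le\operatorname{rank}_\varepsilon(K)$. If $c_p>0$, the same holds for $\operatorname{rank}^{\rm sym}$.*

*Proof.* For $s\in\{\pm1\}^p$ let $x(s,u)=p^{-1/2}(s_1u_1,\dots,s_pu_p,0)\in\mathcal S^{d-1}$. Replace $Z$ by $\mathbb E_s[s_1\cdots s_pZ(x(s,u))]$ with $s$ uniform, and do the same for $Z'$. The error remains at most $\varepsilon$. The only monomial of $K(\frac1p\sum_ks_ks_k'\langle u_k,v_k\rangle)$ that survives the averaging contains each $\langle u_k,v_k\rangle$ once, and it contributes $\pm\omega K_p(u,v)$. Rescale. □

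### 3.1 An obstruction to symmetric maps

Let $T_{N,m}$ be the union of the unit spheres of $N$ mutually orthogonal $m$-dimensional subspaces, equipped with the kernel $\langle x,y\rangle$. Restricting $u_2,\dots,u_p$ to basis vectors exhibits $T_{N,m}$ inside $K_p$, with $N=m^{p-1}$.

For *linear* maps of $T_{N,m}$, the trace argument behind the Welch bound [14] gives $D\ge cm\min\{N,\varepsilon^{-2}\}$. We now extend this to nonlinear maps. The key fact is that the linear part of an approximate isometry may stretch a few directions a great deal, but its shrinkage is controlled in Frobenius norm.

**Lemma 2.** *Let $f:\mathbb R^m\to\mathbb R^D$ be odd and Borel, with $|\langle f(u),f(v)\rangle-\langle u,v\rangle|\le\varepsilon|u||v|$ for all $u,v$. Let $A=\mathbb E f(g)g^T$, and split $H=A^TA-I$ into positive and negative parts $H_+-H_-$. Then*

$$\operatorname{tr}H_+\le\varepsilon m,\qquad\|H_-\|_F\le25\varepsilon\sqrt m .$$

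*Proof.* For symmetric $W$, write $f(Wg)=A_Wg+r_W(g)$ with $A_W=\mathbb Ef(Wg)g^T$. If $\mathbb E\,gh^T=T$ is symmetric, the hypothesis gives

$$\big|\mathbb E\langle f(Wg),f(Wh)\rangle-\operatorname{tr}(W^2T)\big|\le\varepsilon\|W\|_F^2. \tag{4}$$

For $0\preceq T\preceq I$, all terms in eqn. (2) are non-negative. Hence

$$\operatorname{tr}(A_W^TA_WT)\le\operatorname{tr}(W^2T)+\varepsilon\|W\|_F^2. \tag{5}$$

The first claim follows by taking $W=I$ and letting $T$ project onto the range of $H_+$.

For $T=\rho I$, the expectation in eqn. (4) is $\psi(\rho)=\sum_{n\text{ odd}}b_n\rho^n$ with $b_n\ge0$. Therefore

$$\mathbb E|r_W|^2=\sum_{n\ge3}b_n\le\tfrac43\big(\psi(1)-2\psi(\tfrac12)\big)\le4\varepsilon\|W\|_F^2 .$$

Since $\mathbb E\langle f(g),f(Wg)\rangle=\operatorname{tr}(A^TA_W)+\mathbb E\langle r_I,r_W\rangle$, we obtain

$$\operatorname{tr}(A^TA_W)\ge\operatorname{tr}W-5\varepsilon\sqrt m\,\|W\|_F .$$

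For $W\succeq I$, combine this with eqn. (5) at $T=W^{-1}$:

$$0\le\|AW^{1/2}-A_WW^{-1/2}\|_F^2\le\operatorname{tr}(HW)+10\varepsilon\sqrt m\,\|W\|_F+\varepsilon\|W\|_F^2 .$$

If $H_-\ne0$, choose $W=I+\sqrt m\,H_-/\|H_-\|_F$. Then $\|W\|_F\le2\sqrt m$ and $\operatorname{tr}(HW)\le\varepsilon m-\sqrt m\,\|H_-\|_F$, which proves the second claim. □

**Theorem 2.** *There are absolute constants $c,\varepsilon_0$ such that, for all $N,m\ge1$ and $0<\varepsilon\le\varepsilon_0$,*

$$\operatorname{rank}^{\rm sym}_\varepsilon(T_{N,m})\ge c\,m\min\{N,\varepsilon^{-2}\}.$$

*Proof.* Replace $Z(x)$ by $(Z(x)-Z(-x))/2$, which does not increase the error. Extend it homogeneously from the $i$th sphere to a map $f_i:\mathbb R^m\to\mathbb R^D$, and define $A_i,H_i$ as in Lemma 2. That lemma gives $\|H_i\|_1\le26\varepsilon m$. So there is an orthogonal projection $P_i$ of rank at least $m/2$ with $\|P_iH_iP_i\|\le52\varepsilon\le\frac12$.

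Put $G_{ij}=P_iA_i^TA_jP_j$. For $i\ne j$, the map $(u,v)\mapsto f_i(u)+f_j(v)$ satisfies the hypothesis of Lemma 2 on $\mathbb R^{2m}$ with error $2\varepsilon$. Its linear part is $[A_i\ A_j]$. Let $H$ be the associated matrix.

Let $(\sigma_k,u_k,v_k)$ be the nonzero singular triples of $G_{ij}$. The vectors $z_k=(u_k,-v_k)/\sqrt2$ are orthonormal, and $z_k^THz_k\le52\varepsilon-\sigma_k$. Thus $\sigma_k\le52\varepsilon+z_k^TH_-z_k$, and

$$\|G_{ij}\|_F\le52\varepsilon\sqrt m+\|H_-\|_F\le123\,\varepsilon\sqrt m .$$

The block matrix $G=(G_{ij})$ has rank at most $D$. Consequently,

$$D\ge\frac{(\operatorname{tr}G)^2}{\|G\|_F^2}\ge\frac{(Nm/4)^2}{\frac94Nm+123^2N^2\varepsilon^2m}.\qquad\square$$

Together with Lemma 1 and Proposition 1, this settles the symmetric case at every small $\varepsilon$, with no logarithmic loss.

**Corollary 1.** *If $K$ has degree $p\ge2$ and non-negative coefficients, then $\operatorname{rank}^{\rm sym}_\varepsilon(K)=\Theta(\min\{d^p,d/\varepsilon^2\})$ for $d\ge2$ and $\varepsilon\le\varepsilon_0$.*

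### 3.2 Asymmetric maps evade the obstruction

One might expect Theorem 2 to hold for asymmetric maps as well, since the kernel is positive definite. It fails by a polynomial factor. To see this, we recall a theorem of Kashin.

**Theorem 3.** *(Kashin [15]; see [16, Ch. 6]) There is an absolute $c>0$ such that, with probability greater than $\frac12$, a uniformly random $2m$-dimensional subspace $E\subset\mathbb R^{3m}$ satisfies $\sum_t|z_t|\ge c\sqrt m\,|z|$ for all $z\in E$.*

**Proposition 2.** *Let $m$ be large, let $q\in[3m,6m]$ be prime, and let $\varepsilon=C/m$ for a suitable absolute $C$. Then*

$$\operatorname{rank}_\varepsilon(T_{q^2,m})\le36m^2,\qquad\operatorname{rank}^{\rm sym}_\varepsilon(T_{q^2,m})\ge cm^3 .$$

*Proof.* The second bound is Theorem 2. For the first, a random rotation gives an orthogonal splitting $\mathbb R^{3m}=U\oplus E_1\oplus E_2$ into $m$-dimensional subspaces such that $E_1^\perp$ and $E_2^\perp$ both satisfy Theorem 3. (Such splittings are familiar in connection with Grothendieck's inequality [17].)

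By the Hahn–Banach theorem, every unit vector $u\in U$ has representatives $a(u)\in u+E_1$ and $b(u)\in u+E_2$ whose entries are at most $1/(c\sqrt m)$ in absolute value. Orthogonality gives $\langle a(u),b(v)\rangle=\langle u,v\rangle$.

Index the features by $\mathbb F_q^2$, and index the spheres by the $q^2$ non-vertical lines. On a given sphere, let $Z$ write $a(u)$, and $Z'$ write $b(u)$, on the first $3m$ points of its line, with zeros elsewhere. The kernel is reproduced exactly within each sphere. Distinct lines share at most one point, so the error between spheres is at most $1/(c^2m)$. □

## 4 Approximate rank

We now prove the lower bounds in Theorem 1. They are trivial for $d<2p$. By Lemma 1, it therefore suffices to treat $K_p$ on $(\mathcal S^{d-1})^p$ with $d\ge2$. Let $D=\operatorname{rank}_\varepsilon(K_p)$. We may assume that $D\le d/\varepsilon^2$.

The plan is to extract from the maps in eqn. (1) a $d^p\times d^p$ matrix of rank at most $D$, and to show that it is too close to the identity for $D$ to be small.

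### 4.1 Controlling the size of the features

Asymmetric features can be much longer than the kernel values suggest. We tame them with two known theorems.

**Theorem 4.** *(Pisier [16, Ch. 7]) There is an absolute $C_0\ge1$ with the following property. Every symmetric convex body in $\mathbb R^D$ has an invertible linear image $\mathcal B$ such that, for all $t\ge1$, both $\mathcal B$ and its polar $\mathcal B^\circ$ are covered by at most $e^{C_0D/t}$ Euclidean balls of radius $t$.*

**Theorem 5.** *(Talagrand [18]) For a standard Gaussian vector $g$ and a Borel set $A$ of positive measure, $\mathbb E\operatorname{dist}(g,A)^2\le2\log(1/\Pr[g\in A])$.*

Below, $g=(g_1,\dots,g_p)$ and $h=(h_1,\dots,h_p)$ lie in $(\mathbb R^d)^p$, and $g^\otimes=g_1\otimes\dots\otimes g_p$. A *coupling* is any joint law under which each of $g$ and $h$ is standard Gaussian.

**Lemma 3.** *There is a function $M(g,h)$ of rank at most $D$, with square-integrable factors, such that $\Delta(g,h)=M(g,h)-\langle g^\otimes,h^\otimes\rangle$ satisfies:*

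*(i) $\mathbb E|\Delta|\le C\varepsilon d^p$ under every coupling;*

*(ii) $\Delta(g,h)=\langle\Phi(g),\Psi(h)\rangle$, where $\mathbb E|\Phi|^2$ and $\mathbb E|\Psi|^2$ are at most $C\varepsilon^{-8}d^p$.*

*Proof.* Let $M_0(x,y)=\langle Z(x),Z'(y)\rangle$ have error $2\varepsilon\le1$, where the maps take finitely many values. After restricting to a subspace, we may assume that the values of $Z$ span the feature space. Let $\mathcal B$ be their symmetric convex hull. Since $|M_0|\le2$, the values of $Z'$ lie in $2\mathcal B^\circ$.

Apply the linear map from Theorem 4 to $Z$ and its inverse transpose to $Z'$, and take $t=C_0\varepsilon^{-4}$. Then $C_0D/t\le\varepsilon^2d$. So there are sets $A,A'\subset(\mathcal S^{d-1})^p$, each of measure at least $e^{-\varepsilon^2d}$, whose images under $Z$ and $Z'$ respectively have diameter at most $4t$. Fix $a\in A$ and $a'\in A'$. The identity

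$$M_0(x,y)=\langle Z(x)-Z(a),Z'(y)-Z'(a')\rangle+M_0(x,a')+M_0(a,y)-M_0(a,a')$$

expresses $M_0$ on $A\times A'$ as an inner product of vectors of length $O(t)$.

Next we move a typical input into $A$. Let $\bar g=(g_k/|g_k|)_k$ and $\tilde A=\{g:\bar g\in A\}$. From $|g_k|\,|\bar g_k-\bar h_k|\le2|g_k-h_k|$ we get

$$\min_k|g_k|^2\cdot\operatorname{dist}(\bar g,A)^2\le4\operatorname{dist}(g,\tilde A)^2 .$$

The two factors on the left are independent, and the first has mean at least $cd$. Theorem 5 now gives $\mathbb E\operatorname{dist}(\bar g,A)^2\le C\varepsilon^2$. Rounding to a finite $\varepsilon$-net of $A$ yields a Borel map $r$ into $A$ with $\mathbb E|r(\bar g)-\bar g|^2\le C\varepsilon^2$. Define $r'$ into $A'$ in the same way.

Let $w(g)=\prod_k|g_k|$. It is independent of $\bar g$, and $\mathbb Ew^2=d^p$. Set

$$M(g,h)=w(g)w(h)\,M_0\big(r(\bar g),r'(\bar h)\big).$$

Appending $g^\otimes$ and $-h^\otimes$ to the factorization above proves (ii). Also,

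$$|\Delta|\le w(g)w(h)\big(2\varepsilon+\sqrt p\,|r(\bar g)-\bar g|+\sqrt p\,|r'(\bar h)-\bar h|\big),$$

so (i) follows from the Cauchy–Schwarz inequality. □

### 4.2 Testing the multilinear part

For independent $g$ and $h$, define

$$B=\mathbb E\big[M(g,h)\,g^\otimes(h^\otimes)^T\big],\qquad F=B-I=\mathbb E\big[\Delta(g,h)\,g^\otimes(h^\otimes)^T\big].$$

The matrix $B$ has rank at most $D$. We view $F$ as a tensor with left indices $L=\{1,\dots,p\}$ and right indices $R=\{p+1,\dots,2p\}$.

For a tensor $P$ and a set $Y$ of its indices, the *$Y$-flattening* is the matrix with row indices $Y$ and all other indices as columns. Write $\|P\|_Y$ for its operator norm, and put

$$\|P\|_{i|j}=\max\{\|P\|_Y:\ Y\text{ contains exactly one of }i,j\}.$$

Given $i$ and $j$, let $P(\xi)$ be the random matrix obtained by contracting every other index $k$ with an independent standard Gaussian vector $\xi_k$. We need the following form of the iterated noncommutative Khintchine inequality of Haagerup and Pisier [19]; see also [20].

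**Lemma 4.** *For tensors $F,P$ with $q$ indices besides $i$ and $j$,*

$$|\langle F,P\rangle|\le3^{q/2}\,\|P\|_{i|j}\ \mathbb E\|F(\xi)\|_1 .$$

A proof is included in the Supplementary Material. The next lemma transfers bounds from $\Delta$ to $F$. Its use of Bernstein's inequality follows Pisier's estimate for the Gaussian projection [16, Ch. 2].

**Lemma 5.** *(a) For orthogonal projections $Q_1,\dots,Q_p$ of $\mathbb R^d$, we have $|\langle F,Q_1\otimes\dots\otimes Q_p\rangle|\le C\varepsilon\ell^pd^p$.*

*(b) For all $i\in L$, $j\in R$ and all $P$, we have $|\langle F,P\rangle|\le C\varepsilon\ell^{2p-1}d^p\,\|P\|_{i|j}$.*

*Proof.* Suppose a power series in $q\le2p$ variables has coefficients at most $C\varepsilon^{-8}$ in absolute value and is bounded by $C\varepsilon$ on $[-\frac12,\frac12]^q$. For some $n=O(\ell)$, discarding the terms of degree above $n$ in any variable changes it by at most $\varepsilon$ on this cube. Bernstein's inequality says that $|f'(0)|\le2n\max_{[-1/2,1/2]}|f|$ for polynomials of degree at most $n$. Applying it in each variable shows that the coefficient of the product of all $q$ variables is $O(\varepsilon\ell^q)$.

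We apply this to $\psi=d^{-p}\,\mathbb E\Delta$ under two families of couplings. In both cases, Lemma 3(i) bounds $\psi$ by $C\varepsilon$.

For (a), take the pairs $(g_k,h_k)$ independent and jointly Gaussian, with $\mathbb E\,g_kh_k^T=\rho_kQ_k$. By eqn. (2) and Lemma 3(ii), $\psi$ is a power series in $\rho_1,\dots,\rho_p$ with coefficients at most $C\varepsilon^{-8}$. The coefficient of $\rho_1\cdots\rho_p$ is $d^{-p}\langle F,Q_1\otimes\dots\otimes Q_p\rangle$.

For (b), first draw $\xi=(\xi_k)_{k\ne i,j}$. Let $O(\xi)$ be the polar factor of $F(\xi)$, so that $\langle F(\xi),O(\xi)\rangle=\|F(\xi)\|_1$. Given $\xi$, draw the $2p$ arguments of $\Delta$ as follows.

- Argument $k\ne i,j$ is $\rho_k\xi_k+\sqrt{1-\rho_k^2}\,\zeta_k$, with fresh independent standard Gaussians $\zeta_k$.
- Independently of the $\zeta_k$, arguments $i$ and $j$ are standard and jointly Gaussian with cross-covariance $\rho_0O(\xi)$.

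Each of arguments $i$ and $j$, taken alone, is independent of $(\xi,\zeta)$. They lie on opposite sides, so this is a coupling.

Decompose $\Phi$ and $\Psi$ by their Hermite degree in each argument. Average over $\zeta$, then over arguments $i,j$ using eqn. (2), and finally over $\xi$. This expands $\psi$ as a power series in $2p-1$ variables. Each coefficient pairs one component of $\Phi$ with one component of $\Psi$ through the contraction $O(\xi)^{\otimes n}$, so it is at most $C\varepsilon^{-8}$ by Cauchy–Schwarz.

The coefficient of $\rho_0\prod_k\rho_k$ is $d^{-p}\,\mathbb E\langle F(\xi),O(\xi)\rangle$. Hence $\mathbb E\|F(\xi)\|_1\le C\varepsilon\ell^{2p-1}d^p$, and Lemma 4 finishes the proof. □

### 4.3 Combining the tests

Lemma 5(b) requires control of every flattening that separates $i$ from $j$. For a low-rank projection we can control only some of them. The following decomposition bridges this gap. Call a nonempty set of indices *pure* if it lies within $L$ or within $R$, and *mixed* otherwise.

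**Lemma 6.** *Every tensor $P$ with indices $L\cup R$ can be written as $\sum_{i\in L,\,j\in R}P_{ij}$ with*

$$\sum_{i,j}\|P_{ij}\|_{i|j}\le\kappa\max_{S\text{ pure}}\|P\|_S ,$$

*where $\kappa=3$ for $p=2$, and $\kappa=C(\log d)^{3p^2}$ in general.*

The proof is in the Supplementary Material.

*Proof of Theorem 1.* By Lemmas 5(b) and 6, for any $\beta\ge C\kappa\varepsilon\ell^{2p-1}$ and every $P$,

$$|\langle F,P\rangle|\le\beta d^p\max_{S\text{ pure}}\|P\|_S .$$

By duality, $F=\sum_{S\text{ pure}}F_S$, where the nuclear norms of the $S$-flattenings of the $F_S$ sum to at most $\beta d^p$.

For each single index $i$, the $\{i\}$-flattening of $F_{\{i\}}$ has at most $d/4$ singular values above $4\beta d^{p-1}$. Let $Q_k$ project $\mathbb R^d$ onto the orthogonal complement of the corresponding singular vectors for $i=k$ and $i=p+k$. Its rank is at least $d/2$. With $Q=Q_1\otimes\dots\otimes Q_p$, we have

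$$\|QF_{\{i\}}Q\|_F^2\le4\beta d^{p-1}\cdot\beta d^p. \tag{6}$$

Let $\Pi$ be the orthogonal projection onto the range of $QBQ$. It has rank at most $D$, and $\Pi=Q\Pi Q$. For small $\varepsilon$, Lemma 5(a) gives

$$2^{-p-1}d^p\le\operatorname{tr}Q+\langle F,Q\rangle=\operatorname{tr}(QBQ)=\langle B,\Pi\rangle\le D+\sum_S\langle F_S,\Pi\rangle .$$

By eqn. (6), each of the $2p$ singletons contributes at most $2\beta d^{p-1/2}\sqrt D$ to the sum. For any other pure $S$, the number $\|\Pi\|_S^2$ is the norm of a partial trace of $\Pi$ over $p-|S|$ indices, so it is at most $d^{p-2}$. Dividing by $d^p$ yields

$$2^{-p-1}\le\frac D{d^p}+4p\,\beta\sqrt{\frac Dd}+\beta\,d^{(p-2)/2}. \tag{7}$$

Fixing some arguments shows that $\operatorname{rank}_\varepsilon(K_k)\le D$ for $2\le k\le p$. So eqn. (7) also holds with $k$ in place of $p$. For $k=2$ we may take $\beta=C\varepsilon\ell^3$, and we obtain

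$$D\ge c\min\{d^2,\ d/(\varepsilon^2\ell^6)\}.$$

This proves the last assertion of the theorem. It also proves eqn. (3) when $\varepsilon\ge d^{-1/2}$.

Suppose now that $\varepsilon<d^{-1/2}$. Then $\log d\le2\ell$, so $\beta=C\varepsilon\ell^{4p^2}$ is admissible for every $k$. Let $k$ be the largest element of $\{2,\dots,p\}$ with $\beta d^{(k-2)/2}\le2^{-p-2}$. It exists when $\varepsilon$ is small. Eqn. (7) gives $D\ge c\min\{d^k,d/\beta^2\}$.

If $k=p$, we are done. Otherwise, maximality gives $d/\beta^2<4^{p+2}d^k$, so $D\ge cd/\beta^2$. The upper bound in eqn. (3) is Proposition 1. □

## 5 Consequences

**Mean sketches.** Features are also used to summarize a weighted data set by $\sum_aw_aZ(x_a)$, where $w_a\ge0$ and $\sum_aw_a=1$. Theorem 1 limits such summaries even when the decoder is nonlinear.

**Corollary 2.** *Suppose some decoder recovers $\sum_aw_aK(\langle x_a,y\rangle)$ within $\varepsilon$ from $\sum_aw_aZ(x_a)\in\mathbb R^D$, for every finite weighted data set and every $y$. Then $D+1\ge\operatorname{rank}_\varepsilon(K)$.*

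*Proof.* Fix $y$, and let $V$ be the span of $1,Z_1,\dots,Z_D$. Consider a finitely supported signed measure of total variation one that annihilates $V$. It is half the difference of two data sets with the same summary, so it integrates $K(\langle\cdot,y\rangle)$ to at most $\varepsilon$.

By linear programming duality, on each finite set some element of $V$ is within $\varepsilon$ of this function. Since $V$ is finite-dimensional, compactness gives one element that works on the whole sphere. Its coefficients define $Z'(y)$. □

For $K(t)=t^2$, the task is to estimate the second-moment matrix in operator norm. When $d\ge\varepsilon^{-2}$, every additive summary therefore needs $\Omega(d/(\varepsilon^2\ell^6))$ numbers. The non-additive Frequent Directions sketch [21] needs only $O(d/\varepsilon)$.

**Other kernels.** The lower bound extends to absolutely convergent power series. By Schoenberg's theorem [22], these include every continuous dot-product kernel that is positive definite on all spheres.

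**Corollary 3.** *Let $K(t)=\sum_kc_kt^k$ with $\sum_k|c_k|<\infty$, and suppose $c_p\ne0$ for some $p\ge2$. For $d\ge3$, the lower bound in eqn. (3) holds with $\ell^{8p^2+2p}$ in place of $\ell^{8p^2}$.*

*Proof.* Let $n=\lceil\log_2(1/\varepsilon)\rceil\ge p$. By V. Markov's coefficient inequality, the coefficient of $s^p$ in a polynomial of degree at most $n$ is bounded by $(2n)^p$ times its maximum modulus on $[-\frac12,\frac12]$. By duality, some finitely supported signed measure $\mu$ on this interval, of total variation at most $(2n)^p$, satisfies $\int s^k\,d\mu=\delta_{kp}$ for $0\le k\le n$.

For $x,y\in\mathcal S^{d-2}$, use the features $\int Z(sx,\sqrt{1-s^2})\,d\mu(s)$ and $Z'(y,0)$. They approximate $c_p\langle x,y\rangle^p$ within $(2n)^p(\varepsilon+2^{-n}\sum_k|c_k|)\le C\varepsilon\ell^p$. Apply Theorem 1. □

**An explicit extremal set for the JL lemma.** The counting proofs in [12, 13] show that a hard point set exists without identifying one. Theorem 2 identifies one. Let $X_{N,m}$ consist of $N$ mutually orthogonal copies of the lattice ball $\{z/\sqrt m:z\in\mathbb Z^m,\ |z|\le2\sqrt m\}$.

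**Corollary 4.** *Let $\varepsilon\le\varepsilon_0$ and $\varepsilon^2n\ge11$. Put $N=\lfloor\varepsilon^{-2}\rfloor$ and $m=\lfloor\log_{11}(\varepsilon^2n)\rfloor$. Then $X_{N,m}$ has at most $n$ points, and every map from it into $\mathbb R^D$ that preserves squared distances within a factor $1\pm\varepsilon$ has $D\ge c\,\varepsilon^{-2}\log(\varepsilon^2n)$. Here $c$ and $\varepsilon_0$ are absolute.*

*Proof.* The unit cubes centered at the lattice points $z$ fit in a ball of radius $2.5\sqrt m$, whose volume is at most $11^m$. This bounds the cardinality.

Translate the map so that it fixes the origin. By polarization, it then preserves inner products within $12\varepsilon$. Rounding coordinates up and down shows that the convex hull of each lattice ball contains the unit sphere. Extending the map by these convex combinations gives a symmetric map on $T_{N,m}$ with error $12\varepsilon$. Apply Theorem 2. □

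This matches Jain's upper bound $O(\varepsilon^{-2}\log(2+\varepsilon^2n))$, which holds for all $n$-point sets [23]. The value of the lower bound is due to [12, 13]. What is new is the explicit configuration.

## 6 Conclusion

We have determined the approximate rank of every fixed nonlinear polynomial kernel on the sphere, at every small accuracy, up to a power of $\log(1/\varepsilon)$. Apart from such factors, no features improve on the better of the monomial map and its random projection. The proof uses the full tensor structure of the kernel, because the simpler obstruction that suffices for symmetric maps fails for asymmetric ones.

Three limitations remain. Our constants depend on the polynomial, so the theorem does not describe a degree that grows with $d$. We do not know whether the logarithmic factors can be removed for asymmetric maps. Finally, the bounds concern uniform error on the whole sphere, and they leave room for more compact maps adapted to structured data.

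# Supplementary Material

## A Proof of Lemma 4

We adapt the truncation argument of Haagerup and Musat [24]. Let $J$ be the set of the $q$ other indices, and suppose $\|P\|_{i|j}\le1$. For a standard Gaussian vector $z$ and any vectors $v_{ab}$, Wick's formula gives

$$\mathbb E\Big|\sum_{a,b}z_az_bv_{ab}\Big|^2\le\Big|\sum_av_{aa}\Big|^2+2\sum_{a,b}|v_{ab}|^2 .$$

Let $v$ be a unit tensor with indices $S\cup\{j\}$, where $S\subseteq J$, and let $v(\xi)$ be its contraction with $(\xi_k)_{k\in S}$. Applying the inequality once for each $k\in S$ gives

$$\mathbb E|P(\xi)v(\xi)|^2\le\sum_{T\subseteq S}2^{|S\setminus T|}\,|P\cdot_Tv|^2\le3^{|S|}.$$

Here $P\cdot_Tv$ is the contraction along $T\cup\{j\}$, and its norm is at most $\|P\|_{T\cup\{j\}}\le1$. Likewise, $\mathbb E|P(\xi)^Tu(\xi)|^2\le3^{q-|S|}$ for a unit tensor $u$ with indices $(J\setminus S)\cup\{i\}$.

Put $\lambda=3^{q/2}/2$. Let $Y(\xi)$ be obtained from $P(\xi)$ by replacing each singular value $\sigma$ by $(\sigma-\lambda)_+$. Let $P'=\mathbb E[Y(\xi)\otimes\bigotimes_k\xi_k]$. Since $(\sigma-\lambda)_+\le\sigma^2/(4\lambda)$,

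$$\langle P',u\otimes v\rangle=\mathbb E\langle u(\xi),Y(\xi)v(\xi)\rangle\le\frac1{4\lambda}\,\mathbb E\big[|P(\xi)^Tu(\xi)|\,|P(\xi)v(\xi)|\big]\le\frac12 .$$

Thus $\|P'\|_{i|j}\le\frac12$. Also $\|P(\xi)-Y(\xi)\|\le\lambda$.

Let $\Theta$ be the maximum of $\langle F,P\rangle$ over $\|P\|_{i|j}\le1$. At a maximizer,

$$\Theta=\mathbb E\langle F(\xi),P(\xi)-Y(\xi)\rangle+\langle F,P'\rangle\le\lambda\,\mathbb E\|F(\xi)\|_1+\Theta/2 .$$

Rearranging proves the lemma. □

## B Proof of Lemma 6

The argument is modeled on the uncrossing of cuts in a graph [25], with flattening norms in place of cut values.

**Truncating one flattening.** Let $X$ be a set of indices of $P$, with complement $X^c$. Let $P=\sum_a\sigma_au_a\otimes w_a$ be the singular value decomposition of the $X$-flattening. For $\theta>0$, let $P'$ be the part with $\sigma_a>\theta$, and let $P''=P-P'$.

We write $P'=U\cdot W$ for the contraction, over a new index $a$, of

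$$U=\sum_{\sigma_a>\theta}\sigma_au_a\otimes e_a,\qquad W=\sum_{\sigma_a>\theta}e_a\otimes w_a .$$

An operator acting only on row indices, or only on column indices, multiplies the norm of a flattening by at most its own norm. This has two consequences.

- **(T1)** We have $\|U\|_S\le\|P\|_S$ for $S\subseteq X$, and $\|W\|_S\le\|P\|_S/\theta$ for $S\subseteq X^c$.
- **(T2)** If $Y\subseteq X$, $Y\supseteq X$ or $Y\cap X=\emptyset$, then $\|P'\|_Y$ and $\|P''\|_Y$ are at most $\|P\|_Y$. Indeed, each of $P'$ and $P''$ is obtained from $P$ by a projection acting on $X$, and equally by one acting on $X^c$.

For any tensor $\tilde U$ with the same indices as $U$, we also have

$$\|\tilde U\cdot W\|_Y\le\|\tilde U\|_{X\setminus Y}\,\|W\|_{Y\setminus X}. \tag{8}$$

To see this, factor the $Y$-flattening into two maps, each tensored with an identity. First, $W$ maps the indices $Y\setminus X$ to $\{a\}\cup(X^c\setminus Y)$. Then $\tilde U$ maps $(X\cap Y)\cup\{a\}$ to $X\setminus Y$. With (T1), eqn. (8) gives

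$$\|P'\|_Y\le\|P\|_{X\setminus Y}\,\|P\|_{Y\setminus X}/\theta. \tag{9}$$

**The case $p=2$.** Scale $P$ so that its pure flattenings have norm at most 1. Truncate at $X=\{1,4\}$ with $\theta=1$. By (T2), all single-index flattenings of $P'$ and $P''$ have norm at most 1. By eqn. (9), $\|P'\|_{\{1,2\}}$ and $\|P'\|_{\{1,3\}}$ are at most 1. Hence $\|P'\|_{1|4}\le1$.

Also $\|P''\|_{\{1,4\}}\le1$ and $\|P''\|_{\{1,2\}}\le2$, so $\|P''\|_{1|3}\le2$. This gives $\kappa=3$.

**The general case.** We use induction on a stronger statement. Let $\Omega\subseteq L\cup R$ be mixed. Let $P$ have the indices $\Omega$, together with one auxiliary index of arbitrary dimension. Define

$$\mathcal N(P)=\min\Big\{\sum\|P_{ij}\|_{i|j}:\ P=\sum_{i\in\Omega\cap L,\ j\in\Omega\cap R}P_{ij}\Big\}.$$

We show that $\mathcal N(P)\le\kappa_m\max_{S\subset\Omega\text{ pure}}\|P\|_S$ whenever $|\Omega|\le m$. The lemma is the case $\Omega=L\cup R$ with an auxiliary index of dimension one.

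By taking complements, every flattening that separates $i$ from $j$ can be described by a nonempty proper subset $Y\subset\Omega$. Therefore

$$\mathcal N(P)\le\max_{\emptyset\ne Y\subsetneq\Omega}\|P\|_Y. \tag{10}$$

In particular, we may take $\kappa_2=1$.

Now let $|\Omega|=m\ge3$. Set

$$s=4^p,\qquad n=\lceil\log_2d\rceil,\qquad\Lambda^2=32sn,\qquad\eta=4\Lambda^{-2}=\frac1{8sn}.$$

Call $\Lambda^{-|Y|}\|P\|_Y$ the *weight* of $Y$. Let $\nu$ be the largest weight of a nonempty proper subset of $\Omega$, and let $\tau$ be the largest weight of a pure subset. Scale $P$ so that its pure flattenings have norm at most 1. Then initially $\tau\le1$ and $\nu\le\|P\|_F\le\sqrt d$.

A *step* at a mixed proper subset $X\subset\Omega$ truncates at $\theta=\Lambda^{|X|}\nu/4$ and replaces $P$ by $P''$. (If $P=0$, we stop.) After the step, $X$ has weight at most $\nu/4$.

By (T2), the weight of another set $Y$ can grow only if $X\cap Y$, $X\setminus Y$ and $Y\setminus X$ are all nonempty. In that case, eqn. (9) bounds the increase by

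$$\Lambda^{-|Y|}\|P'\|_Y\le4\Lambda^{-2|X\cap Y|}\cdot\Lambda^{-|Y\setminus X|}\|P\|_{Y\setminus X}.$$

This is at most $\eta\nu$. If $Y$ is pure, then so is $Y\setminus X$, and the increase is at most $\eta\tau$.

A *sweep* performs one step at every mixed proper subset, so it has at most $s$ steps. We perform $n$ sweeps. Throughout, $\tau\le(1+\eta)^{sn}\le2$. If a sweep starts with $\nu=\nu_0$, then $\nu\le e^{1/8}\nu_0$ during that sweep. At its end, every mixed proper subset has weight at most

$$(\tfrac14+s\eta)\,e^{1/8}\nu_0\le\nu_0/2 .$$

After $n$ sweeps we therefore have $\nu\le2$. By eqn. (10), the remaining tensor has $\mathcal N\le2\Lambda^m$.

It remains to bound the pieces $P'=U\cdot W$ that were removed. There are at most $sn$ of them. The tensor $U$ has the indices $X$ and one auxiliary index, and by (T1) its pure flattenings have norm at most $2\Lambda^m$. By induction, $U=\sum U_{ij}$ with $i\in X\cap L$, $j\in X\cap R$ and

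$$\sum\|U_{ij}\|_{i|j}\le2\Lambda^m\kappa_{m-1}.$$

Let $Y\subset\Omega$ separate $i$ from $j$. If $Y\subseteq X$, then $\|U_{ij}\cdot W\|_Y\le\|U_{ij}\|_Y$, because $W$ is an isometry on the index $a$. Otherwise, (T1) and the choice of $\theta$ give $\|W\|_{Y\setminus X}\le4\Lambda^m$, and $X\setminus Y$ separates $i$ from $j$. So eqn. (8) applies, and in both cases

$$\|U_{ij}\cdot W\|_Y\le4\Lambda^m\|U_{ij}\|_{i|j}.$$

Adding the pieces, the original tensor satisfies

$$\mathcal N(P)\le2\Lambda^m+8sn\,\Lambda^{2m}\kappa_{m-1}\le\Lambda^{2m+2}\kappa_{m-1}=:\kappa_m .$$

Finally, $\Lambda^2\le C\log d$ and $\sum_{m=3}^{2p}(m+1)\le3p^2$. Hence $\kappa_{2p}\le C(\log d)^{3p^2}$. □
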